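\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfl}{\mathbf{l}}
\newcommand{\bfw}{\mathbf{w}}
\DeclareMathOperator{\Ret}{Ret}
\DeclareMathOperator{\gr}{gr}

\begin{document}

\title{A Converse to Invariant Filtering: For Minimal Analytic Systems, Finite-Dimensional Noise-Free Filtering Requires a Lie Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
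\maketitle

\begin{abstract}
For group-affine dynamics, the iterated invariant extended Kalman filter (IterIEKF) can carry a noise-free invariant measurement forward in time without loss. We determine for which systems some finite-dimensional filter can do so. We consider analytic control systems with complete dynamics, no process noise and an output of constant rank. Such a system is called minimal if it is observable and has no directly measured autonomous subsystem. We prove that the propagated observed sets of a minimal system have a smooth finite-dimensional representation if and only if the dynamics is generated by the action of a Lie group. Without such a group, all beliefs of any given representation are singular with respect to the posterior, for almost every measurement and almost every piecewise constant input with sufficiently many pieces. We also give the criterion for non-minimal systems and, for controllable systems, the criterion for Gaussian filters. For a crane hook with inertial sensors, a constant accelerometer bias rules out compatible Gaussian filters but not finite-dimensional ones. A constant gyroscope bias rules out both.
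\end{abstract}

\section{Introduction}

The linear Kalman filter never loses exact information. After a noise-free measurement its belief lies on an affine subspace, and noise-free dynamics maps this subspace to another one. The extended Kalman filter (EKF) and its iterated version~\cite{bell} generally lack this property. The set of states that agree with the measurement is curved, and propagation keeps deforming it.

Invariant filtering recovers the property for a class of nonlinear systems on Lie groups. Goffin, Barrau, Bonnabel, Br\"uls and Sacr\'e~\cite{goffin} show that, once its iterations have converged, the IterIEKF places its whole belief on the set observed by a noise-free invariant measurement, and that subsequent updates keep it there. When the dynamics is group-affine, the log-linearity of the error~\cite{bb17} carries this through propagation as well; see also~\cite{bb20}. Related designs now exist for homogeneous spaces~\cite{itereqf}, manifolds with a connection~\cite{ge} and biased inertial sensors~\cite{tfg,fornasier}, and an IterIEKF with accelerometer bias is a stated goal~\cite{santana}. One would like to know how far the exact properties can follow. Is the Lie group needed, or could other coordinates, higher moments or a mixture achieve the same for general systems?

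In this note, we prove that the group is needed. We consider analytic systems with complete dynamics, no process noise and an output of constant rank. A filter is described only by a smooth family, with $m$ parameters in all, that supports its beliefs. It may choose its belief by any algorithm. Our main result, Theorem~\ref{thm:main}, is the following alternative for systems that are observable and have no directly measured autonomous subsystem. Either the dynamics is the image of a group-affine system under a Lie group action, and then some finite-dimensional family contains the posterior. Or it is not, and then every family fails: after almost every noise-free measurement, and almost every input with at least $m+2$ constant pieces, all its beliefs are at total variation distance one from the posterior. The group may be larger than the state space.

Earlier converse results start from a property of the entire state flow. Group-affine dynamics is necessary for an autonomous invariant error on a given group~\cite{bb17}. Van Goor and Mahony~\cite{vgm} show that a synchronous model forces the Lie algebra of the system to be finite-dimensional, and Katayama and Susuki~\cite{koopman} show the same for a Koopman bilinear embedding. The classical theory of finite-dimensional filters~\cite{brockett,hms,levine} treats noisy measurements, whose likelihood involves the values of the output function on the whole state space. Our hypothesis is much weaker. A noise-free measurement selects one submanifold, and the filter only has to follow a piece of it, as a set. An arbitrary amount of nonlinearity could a priori be hidden in motions along that submanifold.

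Excluding this is a rigidity problem. It belongs to a line of work that starts with Lie's theorem on the symmetries of differential equations. The closest result known to us is that of Gaussier and Merker~\cite{gm}, who show that a given family of submanifolds has a finite-dimensional symmetry group under solvability and covering conditions similar to our minimality; see also~\cite{kruglikov}. We give a direct proof that needs neither a given family nor such conditions. It rests on the involutivity of characteristic varieties~\cite{gqs,gabber}.

Section~\ref{sec:setting} defines the systems and the filters. Section~\ref{sec:theory} proves the converse theorem, treats Gaussian filters and removes the minimality assumption. Section~\ref{sec:crane} returns to the crane of~\cite{goffin} and adds sensor biases. The longer proofs are in the appendices.

Throughout, manifolds are second countable, smooth means $C^\infty$, and analytic means real-analytic. We write $\psi^*X=(D\psi)^{-1}X\circ\psi$ for the pull-back of a vector field.

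\section{Finite-dimensional noise-free filtering}\label{sec:setting}

We first describe the systems, and then the beliefs that a filter may hold.

\subsection{The system equations}

Consider
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y_k=h(x(\tau_k)),
\end{equation}
with a state $x$ in a connected analytic manifold $M$ of dimension $n$, a known input $u\in\reals^{n_u}$ and measurement dates $\tau_k$. The following assumptions hold in the whole note: $f$ is analytic, each vector field $f_u=f(\cdot,u)$ is complete, and $h:M\to\reals^{n_y}$ is analytic with constant rank $n-d$, where $0<d<n$.

An input $\theta=(u_1,\dots,u_N,t_1,\dots,t_N)$ takes the value $u_i$ for a duration $t_i$. Its flow is
\[
\psi_\theta=e^{t_Nf_{u_N}}\circ\dots\circ e^{t_1f_{u_1}} .
\]
We fix $T>0$ and let $\Theta_N$ be the set of inputs with $t_i>0$ and $\sum t_i=T$, with its Lebesgue measure. The flows with arbitrary real durations form a group $\calG$. The fields $f_u$ generate a Lie algebra $\calL$.

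\begin{definition}\label{def:group}
The dynamics is \emph{driven by a Lie group} if a connected Lie group $G$ acts smoothly on $M$ and there are elements $A(u)$ of its Lie algebra with $f_u(x)=\frac{d}{dt}\big|_{t=0}\exp(tA(u))\cdot x$.
\end{definition}

In this case $x(t)=\chi(t)\cdot x(0)$, where $\chi$ solves the group-affine equation $\dot\chi=A(u)\chi$. By a theorem of Palais~\cite{palais}, Definition~\ref{def:group} holds if and only if $\dim\calL<\infty$. One may then take $G=\calG$, and this group contains the flows of all fields in $\calL$. Every group-affine system on a connected Lie group is of this kind. When $\calG$ is transitive, $M$ is a homogeneous space of $G$, and we obtain the systems studied in~\cite{jouan} and called fundamental in~\cite{vgm}.

For $\psi\in\calG$, put $h_\psi=h\circ\psi$ and $W_\psi=\ker dh_\psi$. Let $\Omega_x$ be the span of the differentials at $x$ of the components of all $h_\psi$. Let $\Delta_x$ be the span of the values at $x$ of the local analytic sections of all $W_\psi$ and of their iterated Lie brackets.

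\begin{definition}\label{def:minimal}
The system is \emph{minimal} if $\Omega_x=T_x^*M$ and $\Delta_x=T_xM$ at some point $x$.
\end{definition}

The first condition is the observability rank condition~\cite{hk}. A normal form explains both. The dimension of $\Omega_x$ is maximal on a dense open set, and that of $\Delta_x$ on a nonempty open set. On their intersection, $\Omega^\perp\subset\ker dh\subset\Delta$, and $\Omega^\perp$ and $\Delta$ are involutive, analytic and invariant under $\calG$. The Frobenius theorem gives coordinates $(a,b,c)$ on a box, with $\Delta=\ker da$ and $\Omega=\mathrm{span}(da,db)$. By invariance, every $X\in\calL$ has the form
\begin{equation}\label{eq:kalman}
X=X^a(a)\,\partial_a+X^b(a,b)\,\partial_b+X^c(a,b,c)\,\partial_c .
\end{equation}
We call this a \emph{Kalman chart}. The output depends only on $(a,b)$, so $c$ is unobservable. The block $a$ evolves on its own and is locally a function of the output. The system is minimal when these two blocks are absent.

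\subsection{The filter beliefs}

Let the initial state have a density. Suppose that $y=h(x(0))$ is measured, and that an input $\theta\in\Theta_N$ is applied before the next measurement. Following~\cite{goffin}, we call $\psi_\theta(h^{-1}(y))$ the \emph{observed set}. Let $\pi_{y,\theta}$ be the posterior law of $x(T)$. By the constant rank theorem and Fubini's theorem, it has a density with respect to the $d$-dimensional volume of the observed set, for almost every $y$. Here and below, ``almost every $y$'' refers to the law of $y$.

\begin{definition}\label{def:rep}
A \emph{representation of size $m$} is a smooth map $\varphi$ from an open subset of $Z\times\reals^r$ to $M$, where $Z$ is a manifold and $\dim Z+r=m$. A \emph{belief} of $\varphi$ is a countable mixture of laws of $\varphi(z,\xi)$. In each term, $z\in Z$ is fixed and $\xi$ is a random vector with an arbitrary density.
\end{definition}

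The variable $z$ is the memory of the filter. For the IterIEKF, $z=(\hat\chi,B)$ and $\varphi(z,\xi)=\hat\chi\exp(B\xi)$, where $BB^T$ is the covariance. The definition also covers every other EKF or unscented filter on a manifold, polynomial expansions of fixed degree, and mixtures of these. Only the supports are required to form a finite-dimensional family. Nothing is assumed about the map from the data to $z$, which need not be continuous or recursive. A smoother that stores an unbounded number of inputs is not covered.

\section{Theoretical limits of noise-free filtering}\label{sec:theory}

We attach a number to each level set of $h$ and show that it decides whether a representation exists. We then show that this number is finite only in the presence of a group.

\subsection{Properties of the observed sets}

Let $S_x$ be the connected component of $h^{-1}(h(x))$ that contains $x$. In what follows, $S$ denotes such a component or its image under an element of $\calG$.

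\begin{definition}
The \emph{mobility} $\rho(S)$ is the codimension in $\calL$ of the subspace of fields tangent to $S$. It may be infinite.
\end{definition}

\begin{lemma}\label{lem:mobility}
We have $\rho(\psi(S))=\rho(S)$ for all $\psi\in\calG$. If $\rho(S_x)<\infty$ for all $x$ in a set of positive measure, then $\rho(S_x)$ is bounded on $M$.
\end{lemma}

\begin{proof}
Call \emph{jet functional} a linear form on vector fields that depends only on a finite jet at one point. If a jet functional $\ell$ vanishes on $\calL$, so does the jet functional $\ell\circ\psi^*$. Indeed, for $X\in\calL$ the function $t\mapsto\ell((e^{tf_u})^*X)$ is analytic, and its derivatives at $0$ are $\ell(\mathrm{ad}_{f_u}^jX)=0$. The general case follows by iteration.

Take analytic coordinates $(s,\nu)$ near $x\in S$ with $S=\{\nu=0\}$. The jet functionals at $x$ that vanish on all germs tangent to $S$ are the combinations of the components of $X\mapsto\partial_s^\alpha X^\nu(x)$. Call them \emph{normal}. As $S$ is connected, an analytic field is tangent to $S$ if and only if they all vanish on it. Hence $\rho(S)$ is the dimension of the space of their restrictions to $\calL$. The map $\ell\mapsto\ell\circ\psi^*$ is a bijection from the normal functionals of $S$ at $x$ to those of $\psi(S)$ at $\psi(x)$. Both it and its inverse preserve vanishing on $\calL$. This proves the first claim.

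Now choose the coordinates so that the level sets of $h$ are given by $\nu=\text{const}$. Then $\rho(S_x)$ is the rank of the infinite matrix $(\partial_s^\alpha X^\nu(x))$, whose columns are indexed by $X\in\calL$. Thus $\{x:\rho(S_x)\le\rho_0\}$ is locally the common zero set of a family of analytic minors. Such a set is either null or equal to $M$.
\end{proof}

Let $\psi_i$ be the flow of the first $i$ pieces of $\theta$, and put $Y_i=\psi_i^*f_{u_i}$. Then $\partial\psi_\theta/\partial t_i=D\psi_\theta\,Y_i$, and $Y_i$ does not depend on $t_i,\dots,t_N$. The next lemma adapts Krener's accessibility argument~\cite{krener} from points to submanifolds.

\begin{lemma}\label{lem:krener}
Let $\rho(S)=\infty$. For every $N$ and almost every $\theta\in\Theta_N$, no nontrivial linear combination of $Y_1,\dots,Y_N$ is tangent to $S$.
\end{lemma}

\begin{proof}
The property says that some determinant $\det(\ell_j(Y_i))$ is nonzero, with normal functionals $\ell_j$. This determinant is analytic in $(u_1,\dots,u_N,t_1,\dots,t_{N-1})$, which are coordinates on $\Theta_N$. So it suffices to find one input, with arbitrary real durations, that has the property. We use induction on $N$.

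Suppose that $u_1,\dots,u_N$ work for all durations $t$ in an open set $I\subset\reals^N$, but that no further piece can be added. Write $\psi_t$ for the flow. Then for all $u$ and $t\in I$, the field $\psi_t^*f_u$ equals $\sum\kappa_i(t)Y_i$ plus a field tangent to $S$. The $\kappa_i$ are analytic by Cramer's rule. Hence the map $(t,x)\mapsto\psi_t(x)$ relates $f_u$ to a field on $I\times S$ of the form
\[
\textstyle\sum_i\kappa_i(t)\,\partial_{t_i}+\tilde X(t,x),\qquad \tilde X(t,x)\in T_xS .
\]
Fields of this form are closed under brackets, so every $X\in\calL$ is related to one of them. If its coefficients $\kappa_i$ vanish at $t$, then $X$ is tangent to $\psi_t(S)$. Thus $\rho(\psi_t(S))\le N$, which contradicts Lemma~\ref{lem:mobility}. The same argument with $N=0$ starts the induction.
\end{proof}

Each further piece of input therefore moves an observed set of infinite mobility in a new direction. No representation can keep up, even on a small part of the set.

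\begin{proposition}\label{prop:singular}
Let $\rho(S)=\infty$, let $\varphi$ be a representation of size $m$, and let $N\ge m+2$. For almost every $\theta\in\Theta_N$, every belief of $\varphi$ is singular with respect to the volume of $\psi_\theta(S)$.
\end{proposition}

The proof is in Appendix~\ref{app:singular}.

\subsection{Rigidity of systems with finite mobility}

Mobility ignores all motion along $S$, so a finite mobility looks much weaker than $\dim\calL<\infty$. The following theorem shows that only the blocks $a$ and $c$ of~\eqref{eq:kalman} can account for a difference.

\begin{theorem}\label{thm:rigid}
For system~\eqref{eq:sys}, the following are equivalent.
\begin{enumerate}
\item $\rho(S_x)<\infty$ for all $x$ in a set of positive measure.
\item $\rho(S_x)$ is bounded on $M$.
\item In one Kalman chart, equivalently in all of them, the maps $b\mapsto X^b(a,b)$ with $X\in\calL$ span a finite-dimensional space for each $a$.
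\end{enumerate}
For a minimal system, they are equivalent to $\dim\calL<\infty$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:mobility} shows that 1) implies 2). Appendix~\ref{app:rigid} shows that 2) implies 3) in every chart. Assume 3) in one chart, and take $x=(a,b,c)$ in it. The fields with $X^a(a)=0$ and $X^b(a,\cdot)=0$ have finite codimension in $\calL$. They satisfy $Xh=0$ on the slice where $a$ is fixed, which contains a neighborhood of $x$ in $S_x$. Hence they are tangent to $S_x$, and 1) follows. For a minimal system $X^b$ is all of $X$, and restriction to a chart is injective by analyticity.
\end{proof}

\subsection{Necessity of the Lie group}

We first check that a group suffices, whatever the sensor.

\begin{proposition}\label{prop:group}
Let the dynamics be driven by a Lie group $G$, and let the initial state have a density. Fix any input and finitely many measurement dates. A recursively updated list of at most $n$ scalar constraints, each given by an element of $G$, an index and a value, almost surely defines the set of states consistent with all measurements, near the true state. Moreover, the posterior is almost surely a belief of a representation that depends only on the system.
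\end{proposition}

\begin{proof}
At the current time, each past scalar measurement reads $h^i(\chi\cdot x)=y^i$ for some $\chi\in G$. Propagation multiplies $\chi$ by the inverse of the transition. Store a new constraint only if, at some point of $M$, its differential and those of the stored constraints are independent. Then $l\le n$ constraints are stored. By analyticity, their differentials are independent on an open set $M'$ of full measure. On $M'$ they span the differential of each discarded constraint, which is therefore locally constant on their level sets. This proves the first claim.

The full measurement map has constant rank $l$ on $M'$. So the posterior almost surely has a density on a level set of the stored constraints in $M'$. By the implicit function theorem, such level sets are locally parametrized by maps that are smooth in the group elements, the values and $\xi\in\reals^{n-l}$. Countably many of these maps cover all lists and all points where the differentials are independent. Their disjoint union, padded with unused variables, is a representation of size $n\dim G+2n$. The posterior is a countable mixture of laws with a density in one of these parametrizations.
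\end{proof}

\begin{theorem}\label{thm:main}
Let system~\eqref{eq:sys} be minimal, and let the initial state have a density.
\begin{enumerate}
\item If the dynamics is driven by a Lie group, there is a representation of which the posterior is almost surely a belief, for every input and any finite number of measurements.
\item Otherwise, take any representation, of size $m$, and any $N\ge m+2$. For almost every $y$ and almost every $\theta\in\Theta_N$, all its beliefs are singular with respect to $\pi_{y,\theta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first point is Proposition~\ref{prop:group}. In the second case $\dim\calL=\infty$, so $\rho(S_x)=\infty$ outside a null set by Theorem~\ref{thm:rigid}. For almost every $y$, the law of $x(0)$ given $y$ then has a density on countably many components of $h^{-1}(y)$, all of infinite mobility. Apply Proposition~\ref{prop:singular} to each of them.
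\end{proof}

The time $T$ may be arbitrarily short. What matters is that the input changes many times between two measurements. The failure also persists in the low-noise limit, where retuning the covariance does not remove it.

\begin{corollary}\label{cor:noise}
Fix $(y,\theta)$ for which the conclusion of point 2) holds, and let probability laws $\pi^\varepsilon$ converge weakly to $\pi_{y,\theta}$ as $\varepsilon\to0$. Let $C\subset Z$ be compact, with $\varphi$ defined on $C\times\reals^r$. Let $\mathcal B$ be the set of mixtures of at most a fixed number of laws of $\varphi(z,\xi)$, with $z\in C$ and $\xi$ standard Gaussian. Then
\[
\lim_{\varepsilon\to0}\ \inf_{\mu\in\mathcal B}\ \sup_{E}\,|\mu(E)-\pi^\varepsilon(E)|=1 ,
\]
where $E$ ranges over Borel sets.
\end{corollary}

\begin{proof}
Along a subsequence, the weights and parameters of nearly optimal beliefs converge. These beliefs then converge weakly to a belief, which is singular with respect to $\pi_{y,\theta}$. The total variation distance is jointly lower semicontinuous for weak convergence.
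\end{proof}

For example, let $\pi^\varepsilon$ be the posterior when the measurement has Gaussian noise of covariance $\varepsilon^2I$. If $h$ is a submersion and the prior density is continuous with compact support, the coarea formula gives the required convergence for almost every $y$.

\paragraph*{Illustration on a pendulum}
Consider $\dot\alpha=\omega$, $\dot\omega=-\sin\alpha+u\cos\alpha$ on $\reals^2$, a load swinging under a trolley with acceleration input $u$. Let $h$ be any analytic scalar sensor without critical points. For a function $\kappa(\alpha)$,
\[
[\cos\alpha\,\partial_\omega,[\kappa\,\partial_\omega,f_0]]=-(\kappa\cos\alpha)'\,\partial_\omega .
\]
So $\calL$ contains fields $\kappa\,\partial_\omega$ with trigonometric polynomials $\kappa$ of every positive degree, and $\dim\calL=\infty$. If the system were not minimal, some line field would be invariant on an open set. It cannot be spanned by $\partial_\omega$, since $[\partial_\omega,f_0]=\partial_\alpha$. If it were spanned by $\partial_\alpha+\beta\,\partial_\omega$, all these $\kappa$ would satisfy $\kappa'=\kappa\,\partial_\omega\beta$ and would be proportional. Hence point 2) of Theorem~\ref{thm:main} applies, whichever sensor is chosen.

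\subsection{Compatibility of Gaussian filters}

A \emph{retraction} is a smooth map $(x,\xi)\mapsto\Ret_x(\xi)\in M$, defined near the zero section of $TM$, with $\Ret_x(0)=x$ and $D\Ret_x(0)=I$. A Gaussian filter holds the belief $\Ret_{\hat x}(\xi)$, with $\xi$ centered Gaussian. We call the retraction \emph{compatible} if, for every input with positive durations and $g=h\circ\psi_\theta^{-1}$,
\begin{equation}\label{eq:compat}
dg(x)\,\xi=0\quad\Longrightarrow\quad g(\Ret_x(\xi))=g(x).
\end{equation}
This is the key property of the IterIEKF~\cite[Lemma~1]{goffin}, required of propagated measurements. It says that a belief compatible to first order lies in the observed set.

\begin{theorem}\label{thm:gauss}
Suppose that system~\eqref{eq:sys} has a compatible retraction. If it is minimal, then it is driven by a Lie group. Minimal or not, at each point $x$ there is, in a chart, a symmetric bilinear map $\Gamma$ such that
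\begin{equation}\label{eq:gamma}
D^2h_\psi(x)(\xi,\xi)+Dh_\psi(x)\,\Gamma(\xi,\xi)=0
\end{equation}
for all $\psi\in\calG$ and $\xi\in W_\psi(x)$. Conversely, if $\calG$ is transitive and the linear equations~\eqref{eq:gamma} have a solution $\Gamma$ at one point, then a compatible retraction exists.
\end{theorem}

\begin{proof}
The map $((x,B),\xi)\mapsto\Ret_x(B\xi)$, with $B:\reals^n\to T_xM$ linear, is a representation. If $B$ has image $\ker dg(x)$, then by~\eqref{eq:compat} it gives a belief with a density on the observed set near $x$. By Proposition~\ref{prop:singular}, all mobilities are finite. Theorem~\ref{thm:rigid} gives the first claim.

Let $\Gamma=D^2\Ret_x(0)$. Differentiating~\eqref{eq:compat} twice gives~\eqref{eq:gamma} for $\psi=\psi_\theta^{-1}$ with positive durations. Write $\xi$ as the orthogonal projection of a fixed vector on $W_\psi(x)$. The left side of~\eqref{eq:gamma} is then analytic in the durations, so it vanishes for all $\psi\in\calG$.

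Conversely, \eqref{eq:gamma} says that $\nabla^2h_\psi$ vanishes on $W_\psi$ at $x$, for the Christoffel symbols $-\Gamma$ at $x$. By the orbit theorem~\cite{sussmann}, each point has a neighborhood with a smooth family $x'\mapsto\psi_{x'}\in\calG$ such that $\psi_{x'}(x)=x'$. Transport the Christoffel symbols by $\psi_{x'}$. Since the family of maps $h_\psi$ is invariant under $\calG$, we get a local torsion-free connection with the same property at every point. Convex combinations preserve the property, so a partition of unity gives a global connection. The level sets of all $h_\psi$ are totally geodesic for it, and its exponential map satisfies~\eqref{eq:compat}.
\end{proof}

Conditions of the type~\eqref{eq:gamma} are classical for geodesic webs~\cite{webs}. The theorem adds that, for a minimal system, such a geometry cannot exist without a group.

\subsection{Extending the theory to non-minimal systems}

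Minimality cannot be dropped from Theorem~\ref{thm:main}. If $x=(a,c)$, $y=a$ and $a$ evolves on its own, the observed set is described by the current value of $a$, however nonlinear the dynamics is. The general criterion is point 3) of Theorem~\ref{thm:rigid}, which constrains only the block $b$.

\begin{theorem}\label{thm:general}
Consider any system~\eqref{eq:sys} whose initial state has a density. If the conditions of Theorem~\ref{thm:rigid} fail, the conclusion of point 2) of Theorem~\ref{thm:main} holds. If they hold, there is a representation of which $\pi_{y,\theta}$ is a belief, for every $N$, almost every $y$ and almost every $\theta\in\Theta_N$.
\end{theorem}

The first statement is proved exactly as Theorem~\ref{thm:main}. The second is proved in Appendix~\ref{app:general}.

\section{Application of engineering interest}\label{sec:crane}

The crane hook of~\cite{goffin} carries an inertial measurement unit, whose biases are neglected there. With constant biases $\bfb^\omega$ and $\bfb^a$, its orientation, velocity and position obey
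\begin{equation}\label{eq:imu}
\begin{gathered}
\dot\bfR=\bfR(\boldsymbol\omega-\bfb^\omega)_\times,\qquad
\dot\bfv=\bfR(\mathbf a-\bfb^a)+\mathbf g,\\
\dot\bfp=\bfv,\qquad \dot\bfb^\omega=\dot\bfb^a=0 .
\end{gathered}
\end{equation}
The input is $(\boldsymbol\omega,\mathbf a)$. The cable constraint is a noise-free measurement of $\bfp+\bfR\bfl$, with $\bfl\in\reals^3$ known. A position sensor with a lever arm has the same form.

\begin{proposition}\label{prop:imu}
Consider the dynamics~\eqref{eq:imu}.
\begin{enumerate}
\item Without biases, the exponential of $SE_2(3)$ gives a compatible retraction for the output $\bfp+\bfR\bfl$.
\item With only $\bfb^a$ in the state, the dynamics is driven by a Lie group, so Proposition~\ref{prop:group} applies. However, no retraction is compatible for the output $\bfp+\bfR\bfl$.
\item With $\bfb^\omega$ in the state, let $h$ be any analytic function of $(\bfR,\bfv,\bfp)$ of constant nonzero rank. Then every component of every level set has infinite mobility, so Proposition~\ref{prop:singular} applies for every measured value.
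\end{enumerate}
\end{proposition}

\begin{proof}
Point 1) is known and is included for comparison. After a time $T$, the measurement becomes $\bfp-T\bfv+\bfR\bfl'$ plus a constant, where $\bfl'$ depends on the input. This is an invariant output, and~\cite[Lemma~1]{goffin} applies.

Let $E(\bfc)$, $V(\bfc)$ and $P(\bfc)$ be the fields $\dot\bfR=\bfR\bfc_\times$, $\dot\bfv=\bfR\bfc$ and $\dot\bfp=\bfR\bfc$. Let $F$ be the field $\dot\bfv=\mathbf g$, $\dot\bfp=\bfv$. The vector $\bfc$ may depend on the biases. The nonzero brackets are
\begin{gather*}
[E(\bfc),E(\bfc')]=E(\bfc\times\bfc'),\quad [V(\bfc),F]=P(\bfc),\\
[E(\bfc),V(\bfc')]=V(\bfc\times\bfc'),\quad [E(\bfc),P(\bfc')]=P(\bfc\times\bfc').
\end{gather*}
The algebra $\calL$ is generated by $f_0=F-E(\bfb^\omega)-V(\bfb^a)$ and by $E(\bfc)$ and $V(\bfc)$ with $\bfc$ constant.

For 2), write $\bfb=\bfb^a$. The fields $f_0$, $E(\bfc)$, $V(\bfc+\bfB\bfb)$ and $P(\bfc+\bfB\bfb)$, with constant $\bfc\in\reals^3$ and $\bfB\in\reals^{3\times3}$, span a Lie algebra of dimension $28$ that contains $\calL$. In the other direction, $[E(\bfc'),[E(\bfc),f_0]]=-V(\bfc'_\times\bfc_\times\bfb)$, and the matrices $\bfc'_\times\bfc_\times$ span $\reals^{3\times3}$. One more bracket with $f_0$ shows that $\calL$ contains every $P(\bfc+\bfB\bfb)$. Their flows belong to $\calG$. Fix a point $(\hat\bfR,\hat\bfv,\hat\bfp,\hat\bfb)$. The maps $h_\psi$ then include
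\[
\bfp+\bfR\big(\bfe+\bfB(\bfb-\hat\bfb)\big)\quad\text{for all }\bfe,\bfB .
\]
Let $\xi$ be the tangent vector $\dot\bfR=\hat\bfR\bfw_\times$, $\dot\bfb=\bfw$, $\dot\bfv=\dot\bfp=0$, with $|\bfw|=1$. For $\bfB=-(\bfw\times\bfe)\bfw^T$ we have $\xi\in W_\psi$. If~\eqref{eq:gamma} had a solution, a single curve with velocity $\xi$ would satisfy, for all $\bfe$,
\[
\bfp(s)+\bfR(s)\big(I-\lambda(s)\bfw_\times\big)\bfe=\hat\bfp+\hat\bfR\bfe+O(s^3),
\]
where $\lambda(s)=\bfw^T(\bfb(s)-\hat\bfb)=s+O(s^2)$. Then $I-\lambda\bfw_\times$ would be orthogonal up to $O(s^3)$. This is false, because $(I-\lambda\bfw_\times)^T(I-\lambda\bfw_\times)=I-\lambda^2\bfw_\times^2$.

For 3), write $\bfb=\bfb^\omega$, and suppose first that there is no accelerometer bias. Let
\[
\mathfrak i=\{X\in\calL:\ |\bfb|^{2j}X\in\calL\text{ for all }j\ge0\}.
\]
This is an ideal, since all fields in $\calL$ annihilate $|\bfb|^2$. We have $[E(\bfc),f_0]=E(\bfb\times\bfc)$ and $\bfb_\times^{2j+1}=(-|\bfb|^2)^j\bfb_\times$. Hence $E(\bfb\times\bfc)\in\mathfrak i$ for constant $\bfc$. With $\bfe=(\bfb\times\bfc)\times\bfc'$, the ideal also contains $E(\bfe)$, $V(\bfe)$ and $[V(\bfe),f_0]=P(\bfe)+V(\bfb\times\bfe)$. Where $\bfb\neq0$, the vectors $\bfe$ span $\reals^3$, so these fields span all nine directions of $(\bfR,\bfv,\bfp)$.

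A component $S$ of a level set leaves $\bfb$ free. Choose $X\in\mathfrak i$ with $Xh\neq0$ at some point of $S$. For a polynomial $q$, the field $q(|\bfb|^2)X$ is tangent to $S$ only if $q$ vanishes on an interval. Thus $\rho(S)=\infty$. If $\bfb^a$ is also in the state, restrict all fields to the invariant submanifold $\bfb^a=0$. A field tangent to $S$ remains tangent to its intersection with this submanifold, so the mobility is again infinite.
\end{proof}

The two biases are therefore obstacles of different kinds. An accelerometer bias can be handled exactly, by storing more than a Gaussian. With a gyroscope bias, no choice of symmetry, coordinates or finite order of expansion retains the cable constraint through propagation. This does not conflict with~\cite[Theorem~2]{goffin}, which concerns successive updates with no propagation between them.

\section{Conclusion}

We proved a converse to the exactness properties of invariant filtering. For minimal analytic systems with complete dynamics, a constant-rank output and no process noise, a noise-free measurement can be propagated within a finite-dimensional representation if and only if the dynamics is driven by a Lie group. For a Gaussian filter on a controllable system, the linear equations~\eqref{eq:gamma} give the exact condition.

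The converse recovers the group structure of the dynamics. It does not say that the state space is itself a group, or that the output is invariant. It also concerns exactness only, and Corollary~\ref{cor:noise} gives no rate. A natural next step is to find how the size of a representation must grow as the noise decreases, for instance in the presence of a gyroscope bias.

\appendices

\section{Proof of Proposition~\ref{prop:singular}}\label{app:singular}

Let $J^k$ be the manifold of $k$-jets of $d$-dimensional submanifolds of $M$. Let $j_k(\theta,x)\in J^k$ be the jet of $\psi_\theta(S)$ at $\psi_\theta(x)$, for $(\theta,x)\in\Theta_N\times S$.

\subsection{Rank of the jet map}

Vary $\theta$ and $x$, and define $Y$ by $\delta\psi_\theta=D\psi_\theta\,Y$. Pull everything back by the fixed map $\psi_\theta$, and use coordinates with $S=\{\nu=0\}$. To first order, the moved submanifold is the graph $\nu=Y^\nu(s,0)$. In the usual coordinates on $J^k$, the variation of $j_k$ is therefore
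\begin{equation}\label{eq:variation}
\big(\delta x+Y^s(x),\ (\partial_s^\alpha Y^\nu(x))_{|\alpha|\le k}\big).
\end{equation}
Let $\theta$ have the property of Lemma~\ref{lem:krener}, and vary only the durations. Then $Y=\sum\delta t_iY_i$ with $\sum\delta t_i=0$. These fields form a space of dimension $N-1$ in which only $0$ is tangent to $S$. So for each $x$ and all large $k$, the map $(\delta t,\delta x)\mapsto$~\eqref{eq:variation} is injective. Let $U_k$ be the open set where $Dj_k$ has rank at least $e=N-1+d$. We have shown that, for almost every $\theta$, each $(\theta,x)$ lies in some $U_k$.

\subsection{Absence of contact of infinite order}

A \emph{slice} of $\varphi$ is a germ of $d$-dimensional submanifold obtained by fixing $z$ and all but $d$ coordinates of $\xi$, at a point where the resulting map is an immersion. The $k$-jets of all slices form a set $B_k\subset J^k$. It is a finite union of smooth images of manifolds of dimension $m$.

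Near a point of $U_k$, choose $e$ components of $j_k$ with independent differentials, and complete them to coordinates on $\Theta_N\times S$. These coordinates show that $U_k\cap j_k^{-1}(B_k)$ is covered by countably many smooth images of manifolds of dimension
\[
m+(\dim\Theta_N+d-e)=\dim\Theta_N+m+1-N<\dim\Theta_N .
\]
Its projection on $\Theta_N$ is thus null. Discard these null sets for all $k$, and the null set of Lemma~\ref{lem:krener}. For each remaining $\theta$, no slice has contact of infinite order with $\psi_\theta(S)$ at any point.

\subsection{Singularity of the beliefs}

Fix such a $\theta$. A countable mixture of singular laws is singular, so we may consider the law of one $\varphi(z,\xi)$. Suppose that it is not singular with respect to the volume of $\psi_\theta(S)$. Then there is a chart with $\psi_\theta(S)=\{\nu=0\}$ in which it gives positive mass to $\{\nu=0,\ s\notin C\}$ for every null set $C\subset\reals^d$.

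Let $\varphi^s$ and $\varphi^\nu$ be the components of $\varphi(z,\cdot)$ in this chart. By Sard's theorem, we may take for $C$ the set of critical values of $\varphi^s$. As $\xi$ has a density, the set where $\varphi^\nu=0$ and $D\varphi^s$ has rank $d$ has positive Lebesgue measure. The zeros of finite order of a smooth function lie in countably many hypersurfaces. Hence $\varphi^\nu$ vanishes to infinite order at some point $\xi_0$ of this set. Choose $d$ coordinates of $\xi$ on which $D\varphi^s(\xi_0)$ is invertible. The corresponding slice has contact of infinite order with $\psi_\theta(S)$, a contradiction. \hfill$\square$

\section{Proof of the rigidity theorem}\label{app:rigid}

We assume that $\rho(S_x)\le\rho_0$ on $M$, and prove point 3) of Theorem~\ref{thm:rigid} in a given Kalman chart. We use the following result.

\begin{lemma}[from~\cite{gabber}]\label{lem:gabber}
Let $\mathcal D=\bigcup_{j\ge0}\mathcal D_j$ be a filtered ring such that $\gr\mathcal D$ is a commutative Noetherian $\mathbb Q$-algebra. Let $\calM$ be a filtered left $\mathcal D$-module such that $\gr\calM$ is finitely generated over $\gr\mathcal D$. Then the radical of the annihilator of $\gr\calM$ is closed under the Poisson bracket that commutators induce on $\gr\mathcal D$.
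\end{lemma}

\subsection{Outputs in general position}

Put $\Lambda_x=\sum_{\psi\in\calG}W_\psi(x)$. Choose $x_0$ in the chart where $\dim\Lambda_x$ is largest. Call a finite family in $\calG$ \emph{spanning} if, at $x_0$, its spaces $W_\psi$ span $\Lambda_{x_0}$ and its differentials $dh_\psi$ span $\Omega_{x_0}$. Both properties then hold near $x_0$, because the dimensions are maximal.

There is a spanning family, with $k$ members, say. By concatenating their inputs, we see that they all belong to one family $\psi_t$, $t\in\reals^l$, in which only the durations vary. Since $h$ has constant rank, $W_{\psi_t}(x_0)$ is the range of a projector that is analytic in $t$. The $k$-tuples of parameters that are not spanning thus form a proper analytic subset of $\reals^{lk}$. Choosing a $2k$-tuple outside a null set, we obtain
\begin{equation}\label{eq:general}
\psi^1,\dots,\psi^{2k}\in\calG,\ \text{any $k$ of which are spanning.}
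\end{equation}

\subsection{Differential equations along the observed sets}

Let $K$ be the field of fractions of the ring of analytic germs at $x_0$. Let $\mathcal D$ be the ring of differential operators in the variables $(b,c)$ with coefficients in $K$, filtered by order. Then $\gr\mathcal D=K[\zeta]$, with one indeterminate for each of these variables. A germ $w$ of a section of $\Delta$ belongs to $\mathcal D_1$. Its symbol $\sigma(w)$ is linear in $\zeta$, and $\{\sigma(w),\sigma(w')\}=\sigma([w,w'])$.

The $\reals$-linear maps from $\calL$ to $K$ form a left $\mathcal D$-module under composition. For a function $g$, let $\lambda_g$ be the map $X\mapsto Xg$. Let $\calM_0$ be the $K$-span of the $\lambda_g$, where $g$ ranges over the coordinates in $a$ and $b$. Put $\calM_j=\mathcal D_j\calM_0$, $\calM_{-1}=0$ and $\calM=\bigcup\calM_j$. Then $\gr\calM$ is generated over $K[\zeta]$ by $\calM_0$.

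Let $g$ be a component of some $h_\psi$, and let $w$ be a germ of analytic section of $W_\psi$. Since $dg\in\Omega$, we have $\lambda_g\in\calM_0$. We claim that
\begin{equation}\label{eq:symbol}
\sigma(w)^{\rho_0}\,\lambda_g=0\quad\text{in }\gr\calM .
\end{equation}
Take $X_0,\dots,X_{\rho_0}\in\calL$ and a component $S$ of a level set of $h_\psi$. By Lemma~\ref{lem:mobility}, $\rho(S)\le\rho_0$, so a nontrivial combination $X$ of these fields is tangent to $S$. Then $Xg$ vanishes on $S$, and so do its derivatives along $w$. The Wronskian
\[
\det\big(w^i(X_jg)\big)_{0\le i,j\le\rho_0}
\]
therefore vanishes on $S$. As $S$ is arbitrary, it is zero in $K$. As the $X_j$ are arbitrary, $\lambda_g,w\lambda_g,\dots,w^{\rho_0}\lambda_g$ are linearly dependent over $K$. Hence $w^j\lambda_g\in\calM_{j-1}$ for some $j\le\rho_0$, which gives~\eqref{eq:symbol}.

\subsection{Finite dimension}

Let $\mathfrak a$ be the annihilator of $\gr\calM$, and let $\mathfrak p$ be a prime ideal containing it. Suppose that, for $k$ of the indices $j$ in~\eqref{eq:general}, there is a section $w_j$ of $W_{\psi^j}$ with $\sigma(w_j)\notin\mathfrak p$. By~\eqref{eq:symbol}, the product of the $\sigma(w_j)^{\rho_0}$ annihilates $\lambda_g$ for every component $g$ of these $k$ outputs. These $\lambda_g$ span $\calM_0$ by~\eqref{eq:general}. So the product lies in $\mathfrak a\subset\mathfrak p$, which is impossible.

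Consequently, for at least $k$ indices, all sections of $W_{\psi^j}$ have their symbols in $\mathfrak p$. By~\eqref{eq:general}, these sections span $\Lambda$ near $x_0$. Thus $\sigma(w)\in\mathfrak p$ for every section $w$ of every $W_\psi$. Since $\mathfrak p$ is arbitrary, $\sigma(w)\in\sqrt{\mathfrak a}$.

By Lemma~\ref{lem:gabber}, the symbols of all iterated brackets of such sections also lie in $\sqrt{\mathfrak a}$. Together with the sections, these brackets span $\Delta$. Hence $\sqrt{\mathfrak a}$ contains every indeterminate $\zeta_i$. The finitely generated module $\gr\calM$ is annihilated by a power of each $\zeta_i$, so it has a finite dimension $\mu$ over $K$. The same is true of $\calM$.

The components of the maps $X\mapsto\partial_b^\alpha X^b$ all belong to $\calM$. So all minors of order $\mu+1$ of the matrix $(\partial_b^\alpha X^b)$, with columns indexed by $X\in\calL$, vanish near $x_0$. By analyticity they vanish on the whole chart. At each $(a,b)$, the Taylor series of the maps $X^b(a,\cdot)$ thus span a space of dimension at most $\mu$, and so do the maps themselves. \hfill$\square$

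\section{Representation for non-minimal systems}\label{app:general}

Assume that $\rho(S_x)\le\rho_0$ on $M$, and fix $N$. Let $j_k(\theta,x)$ now be the $k$-jet of $\psi_\theta(S_x)$ at $\psi_\theta(x)$, for $(\theta,x)\in\Theta_N\times M$. This map is analytic.

A variation of $\theta$ gives a field $Y$ that is a combination of the $Y_i$ and of integrals of pull-backs, by elements of $\calG$, of the fields $\partial f_u/\partial u$. A jet functional that vanishes on $\calL$ also vanishes on $\partial f_u/\partial u$. By the proof of Lemma~\ref{lem:mobility}, it therefore vanishes on $Y$. The second entry of~\eqref{eq:variation} thus ranges over a space of dimension at most $\rho_0$. Adding the variations of $x$, we see that $Dj_k$ has rank at most $n+d+\rho_0$ for all $k$.

Let $e$ be the largest rank, attained for $k=k_0$. By analyticity, it is attained on an open set $U$ of full measure. For $k\ge k_0$, the map $j_{k_0}$ factors through $j_k$, so their differentials have the same kernel on $U$. Near a point of $U$, all the $j_k$ are then constant on the connected fibers of $j_{k_0}$. By analyticity, so is the germ of $\psi_\theta(S_x)$ at $\psi_\theta(x)$.

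Take a transversal to these fibers, of dimension $e$. For $z=(\theta',x')$ in it, let $\varphi(z,\cdot)$ be $\psi_{\theta'}$ composed with a local parametrization of $S_{x'}$ near $x'$, smooth in $x'$. Countably many such maps account for all points of $U$ and all $N$. Padded with unused variables, they form a representation of size $n+2d+\rho_0$. By Fubini's theorem, for almost every $y$ and almost every $\theta$, we have $(\theta,x(0))\in U$ almost surely given $y$. So $\pi_{y,\theta}$ is carried by countably many of the parametrized pieces and has a density on each. It is therefore a belief. \hfill$\square$

\end{document}
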